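# Uncertainty Sampling Finds Stationary Points of the Exact Zero-One Loss at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling labels a point near the current decision boundary and then refits a convex loss to all labels collected so far. Mussmann and Liang (2018) showed that a random iterate approaches stationarity for a smoothed zero-one loss. Their rate is logarithmic, and their theorem needs growing regularization, a locally linear loss, and the hypothesis that the iterates stay bounded. We remove these three requirements for logistic regression on data with a Lipschitz density that is positive at the origin. At a fixed sampling scale, the iterates are almost surely bounded and the smoothed gradient at the last iterate tends to zero. At a shrinking scale, the squared gradient of the *exact* zero-one loss after $n$ labels is $\tilde O(n^{-1/5})$ for every constant regularization, and $O(n^{-1/2})$ with tuned regularization. Under a geometric Tsybakov condition, the untuned algorithm locates the Bayes boundary at the minimax rate, up to a logarithm.

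## 1 Introduction

An active learner chooses its own training distribution, so it need not converge to the classifier a passive learner would find. For uncertainty sampling (Lewis and Gale, 1994), Mussmann and Liang (2018) explained the difference: each refit is a preconditioned stochastic gradient step on a smoothed zero-one loss $Z_r$. Their convergence proof gives
$$\mathbb E\|\nabla Z_r\|^2=O\big(1/\log(n/n_{\rm seed})\big)$$
at a random iterate. It requires regularization $\Omega(n^{2/3})$ and a loss that is exactly linear near zero, which excludes logistic regression. It also assumes that the iterates remain bounded and keep accepting points. Later convergence analyses mostly replace the refit with one gradient step of a prescribed size (Section 4).

We analyze the refitting algorithm itself, for linear classifiers, and prove three results.

1. **Convergence without a stability hypothesis** (Theorem 7). For logistic regression with any seed, any constant regularization and any fixed scale, the iterates are bounded and $\nabla Z_r(\theta_t)\to0$ almost surely.
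2. **Polynomial rates for the unsmoothed loss** (Theorem 8, the main result). The rate is $n^{-1/5}\log^2n$ for any constant regularization. It is $n^{-1/2}$ for regularization $n$, and this case includes the locally linear losses of the earlier theorem.
3. **Fast rates without tuning** (Theorem 9). On runs converging to a nondegenerate local minimum, the average excess error is $O(\log n/n)$. If the Bayes classifier is linear, the algorithm adapts to an unknown noise exponent.

All three proofs track how much better the fitted model does on its training set than the zero vector does. This gap controls the norm of the iterates, and the norm sets the effective step size.

## 2 Setup

A data point has features $x\in\mathbb R^d$, with $d\ge2$ and $\|x\|\le1$, and a label $y\in\{-1,1\}$. Write $z=yx$. The zero-one loss is
$$Z(\theta)=\mathbb P(\theta\cdot z<0)+\tfrac12\mathbb P(\theta\cdot z=0).$$
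Since $Z$ is invariant under positive scaling, we measure its gradient at unit vectors. Given labeled points $z_1,\dots,z_t$, the learner computes
$$\theta_t=\arg\min_\theta L_t(\theta),\qquad L_t(\theta)=\sum_{i\le t}\psi(\theta\cdot z_i)+\frac\lambda2\|\theta\|^2,\qquad\lambda>0.$$
Let $u_t=\theta_t/\|\theta_t\|$, or a fixed unit vector if $\theta_t=0$. The logistic loss is $\psi(s)=\log(1+e^{-s})$.

**Uncertainty sampling.** The seed $z_1,\dots,z_{n_0}$ is arbitrary, and its size $n_0\ge0$ is fixed. For each $t>n_0$:

1. Draw points $x$ from an i.i.d. stream, accepting each with probability $q(\theta_{t-1}\cdot x/r_t)$, until one is accepted.
2. Query its label to obtain $z_t$, and compute $\theta_t$.

**Scales.** The scale is *fixed* if $r_t=r>0$ for all $t$. It is *shrinking* if
$$0<r_t\le\frac1{t\log(t+2)}.$$
For a budget of $n$ labels only $t\le n$ matters, so any constant $r\le1/(n\log(n+2))$ counts as shrinking.

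**Notation.** $\mathbb E_t$ denotes expectation given $z_1,\dots,z_{t-1}$. For unit vectors, $\Pi_u=I-uu^\top$ and $\sin(u,v)=\|\Pi_uv\|$. Positive constants $c,C$ may change between lines. They depend only on $d$, $n_0$, the constants in the assumptions, and on $\lambda$ and $r$ when these are held fixed.

## 3 Theory

Section 3.1 introduces the training gap, Section 3.2 describes the law of a query, and Section 3.3 bounds the gap. The convergence theorems follow in Sections 3.4 and 3.5. Longer proofs are in the Appendix.

### 3.1 Incremental Updates and the Training Gap

The first two assumptions hold throughout.

**Assumption 1 (Acceptance Function).** The function $q:\mathbb R\to[0,1]$ is even and Lipschitz, vanishes outside $[-1,1]$, and has $q(0)>0$.

**Assumption 2 (Loss).** The loss $\psi$ is convex and $C^3$, its first three derivatives are bounded, and $\psi'(0)<0$.

Put $m_t=\theta_{t-1}\cdot z_t$, so that $|m_t|\le r_t$. Let $g_t=\psi'(m_t)z_t$, $\Delta_t=\theta_t-\theta_{t-1}$, and
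$$P_t=\int_0^1\nabla^2L_t(\theta_{t-1}+s\Delta_t)\,ds,\qquad H_t=\nabla^2L_{t-1}(\theta_{t-1}).$$
As Mussmann and Liang observed, the optimality conditions give $\Delta_t=-P_t^{-1}g_t$. The matrix $H_t$ is known before the query, and
$$\Delta_t=-H_t^{-1}g_t+H_t^{-1}(H_t-P_t)\Delta_t,\qquad\|H_t-P_t\|\le C(t\|\Delta_t\|+1).\tag{1}$$

Define the *training gap* $D_t=L_t(0)-L_t(\theta_t)\ge0$ and the *gain* $G_t=L_t(\theta_{t-1})-L_t(\theta_t)$. Let $V_t=\lambda I+\sum_{i\le t}z_iz_i^\top$ and $b_t=\sum_{i\le t}z_i$.

**Lemma 3 (Training Gap).** With constants depending only on $\psi$,
$$D_t-D_{t-1}=\psi(0)-\psi(m_t)+G_t,\qquad\frac{c\|g_t\|^2}{\lambda+t}\le G_t\le g_t^\top P_t^{-1}g_t,\tag{2}$$
$$\frac\lambda2\|\theta_t\|^2\le D_t\le C(\lambda+t)\|\theta_t\|^2,\qquad b_t^\top V_t^{-1}b_t\le CD_t.\tag{3}$$

*Proof.* The identity follows from the definitions. Since $\nabla L_t(\theta_{t-1})=g_t$, convexity gives $G_t\le-g_t\cdot\Delta_t$. Everywhere,
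$$\lambda I\preceq\nabla^2L_t\preceq CV_t\preceq C(\lambda+t)I.$$
Minimizing the resulting quadratic upper bound around $\theta_{t-1}$ gives the lower bound on $G_t$. Doing the same around $0$, where the gradient is $\psi'(0)b_t$, gives the last inequality. Expanding around $\theta_t$ gives the two bounds on $D_t$. ∎

### 3.2 The Law of a Query

Our assumption on the data imposes no model on the labels. In particular, the Bayes classifier need not be linear.

**Assumption 4 (Lipschitz Density).** The vector $z$ has a Lipschitz density $p$ on $\mathbb R^d$, and $p(0)>0$.

For a unit vector $u$, define the mass and mean of $p$ on the decision boundary:
$$f(u)=\int_{u^\perp}p(\zeta)\,d\zeta,\qquad\mu(u)=\frac1{f(u)}\int_{u^\perp}\zeta\,p(\zeta)\,d\zeta .$$
Because $q$ is even, a point accepted at parameter $\theta$ and scale $r$ has the law $\nu$ with density $q(\theta\cdot z/r)p(z)/a(\theta)$, where $a(\theta)=\mathbb E\,q(\theta\cdot z/r)$.

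**Lemma 5 (Law of a Query).** Under Assumption 4, let $u$ be the direction of $\theta$, let $h=\min(1,r/\|\theta\|)$, and let $v$ be any unit vector.

- **(a)** $a(\theta)\ge ch$, $\ \mathbb E_\nu zz^\top\succeq c(\Pi_u+h^2uu^\top)$, and $\mathbb E_\nu(-v\cdot z)_+\ge ch^2$.
- **(b)** $\nu(\|Qz\|\le\epsilon)\le C\epsilon$ for every orthogonal projection $Q$ of rank two.
- **(c)** $|v\cdot(\mathbb E_\nu z-\mu(u))|\le C(h\sin(u,v)+h^2)$.
- **(d)** $c\le f\le C$ and $\|\mu(u)-\mu(v)\|\le C\sin(u,v)$.
- **(e)** $\nabla Z(u)=-f(u)\mu(u)$, and $|Z(u+e)-Z(u)-\nabla Z(u)\cdot e|\le C\|e\|^2$ for all $e\in\mathbb R^d$.

We write $h_t=\min(1,r_t/\|\theta_{t-1}\|)$, so that $|u_{t-1}\cdot z_t|\le h_t$.

### 3.3 Stability

Parts (c) and (e) connect a query to the exact zero-one gradient when $h_t$ is small. A small scale does not by itself ensure this, because $\theta$ may shrink along with $r$. Indeed, for linear scores the smoothed loss of Mussmann and Liang satisfies $Z_r(\theta)=Z_1(\theta/r)$, so its stationary *classifiers* do not change as $r\to0$.

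The next result keeps $\|\theta_t\|$ far above a shrinking scale. It also shows that the gap, which typically grows linearly under random sampling, grows at most logarithmically.

**Proposition 6 (Stability).** Suppose Assumption 4 holds and the scale is shrinking.

- **(a)** For the logistic loss and any fixed $\lambda>0$, there is a random integer $\tau$ with $\mathbb P(\tau>k)\le Ce^{-ck}$ such that $\max_{t\le n}D_t\le C(\tau^2+\log n)$ for all $n$.
- **(b)** If $\lambda$ is fixed or $\lambda=n$, then with probability at least $1-Ce^{-cn}$ we have $\|\theta_t\|^2\ge c/n$ for all $\lfloor n/4\rfloor\le t\le n$.

### 3.4 Convergence

At a fixed scale, the relevant objective is
$$Z_r(\theta)=\mathbb E\,\phi(\theta\cdot z),\qquad\phi(s)=\frac1\gamma\int_s^\infty q(v/r)|\psi'(v)|\,dv,\qquad\gamma=\int_{\mathbb R}q(v/r)|\psi'(v)|\,dv.$$
The function $\phi$ equals $1$ below $-r$ and $0$ above $r$. If $\psi$ is linear on $[-r,r]$, this is the smoothed loss of Mussmann and Liang. For the logistic loss it is a normalization of the equivalent loss of Liu and Li (2023).

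**Theorem 7 (Last-Iterate Convergence).** Use the logistic loss, any fixed $\lambda>0$ and any fixed scale $r>0$. Let
$$\mathcal E=\{\sup\nolimits_t\|\theta_t\|<\infty,\ \inf\nolimits_{t\ge n_0}a(\theta_t)>0\}.$$

- **(a)** Suppose only that every hyperplane through the origin has probability zero. Then almost surely on $\mathcal E$, $Z_r(\theta_t)$ converges and $\nabla Z_r(\theta_t)\to0$. If the stationary points of $Z_r$ are isolated, then $\theta_t$ converges to one of them.
- **(b)** Under Assumption 4, $\mathbb P(\mathcal E)=1$.

Curvature of the loss matters here. Suppose instead that $\psi$ is linear on $[-2r,2r]$ and $\lambda$ is fixed. If $\theta_t$ converged, only finitely many points would contribute to the matrices $P_t$, so $|\psi'(0)|\|z_t\|=\|P_t\Delta_t\|\to0$. Under Assumption 4 this has probability zero, by Lemma 5(b).

Our main theorem concerns $Z$ itself.

**Theorem 8 (Stationary Points of the Exact Zero-One Loss).** Suppose Assumption 4 holds. Let $n\ge2$, and let $\tilde t$ be uniform on $\{\lfloor n/2\rfloor,\dots,n-1\}$, independently of the run.

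- **(a)** For the logistic loss, any fixed $\lambda>0$ and any shrinking scale,
$$\mathbb E\|\nabla Z(u_{\tilde t})\|^2\le Cn^{-1/5}\log^2n.$$
- **(b)** For any loss satisfying Assumption 2, $\lambda=n$ and any constant scale $r\le1/(n\log(n+2))$,
$$\mathbb E\|\nabla Z(u_{\tilde t})\|^2\le Cn^{-1/2}.$$

The constants do not depend on the scale.

The proof of (a) has two cases. If $V_t$ has a small eigenvalue, most past boundaries are nearly the same. Their gradients then nearly agree, and (3) forces the common value to be small. If $V_t$ has no small eigenvalue, the steps are short enough for a descent argument.

### 3.5 Fast Rates

Convergence is faster wherever the negative gradient points toward a fixed direction $w$.

**Theorem 9 (Fast Rates).** Suppose Assumption 4 holds. Use the logistic loss, any fixed $\lambda>0$ and any shrinking scale. Fix a unit vector $w$, $\kappa\ge2$ and $\beta>0$. Let $N_n$ count the times $t<n$ at which $u=u_t$ violates
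$$-w\cdot\nabla Z(u)\ge\beta\sin^\kappa(u,w).\tag{4}$$
Then almost surely, for all large $n$,
$$\frac1n\sum_{t<n}\sin^\kappa(u_t,w)\le C\left(\frac{\log n}n\right)^{\frac\kappa{2\kappa-2}}+C\,\frac{N_n}n.$$
The probability that this fails at $n$ tends to zero uniformly over distributions with the same constants.

**Corollary 10.** In the setting of Theorem 9:

- **(a)** Let $w$ be a stationary point near which $Z$ is $C^2$, with Hessian positive definite on $w^\perp$. Almost surely on the event $u_t\to w$,
$$\frac1n\sum_{t<n}|Z(u_t)-Z(w)|=O\Big(\frac{\log n}n\Big).$$
- **(b)** Suppose $\mathbb E[y\mid x]\,(w\cdot x)\ge\beta|w\cdot x|^\kappa$ almost surely. Then, from any seed, the bound of Theorem 9 holds without the term $N_n/n$.

*Proof.* (a) Scale invariance gives $u\cdot\nabla Z(u)=0$ and $\nabla^2Z(w)w=0$. Hence for unit $u$ near $w$,
$$-w\cdot\nabla Z(u)=(u-w)\cdot\nabla Z(u)\ge c\sin^2(u,w),\qquad|Z(u)-Z(w)|\le C\sin^2(u,w).$$
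Apply the theorem with $\kappa=2$, noting that $N_n$ is bounded when $u_t\to w$.

(b) Acceptance depends only on $x$. Jensen's inequality and Lemma 5(a) therefore give
$$\mathbb E_\nu\,w\cdot z\ge\beta\,\mathbb E_\nu|w\cdot z|^\kappa\ge c\sin^\kappa(u,w).$$
Letting $h\to0$ and using Lemma 5(c)–(e) gives (4) for every $u$, with a different constant. ∎

In case (b), a uniformly chosen iterate locates the Bayes boundary to within an angle $O_P((\log n/n)^{1/(2\kappa-2)})$. The algorithm knows neither $\kappa$, $\beta$ nor $n$. The two-point method of Castro and Nowak (2008) shows that the exponent cannot be improved.

**Proposition 11.** For each $\kappa\ge2$ there is a family of distributions satisfying the hypotheses of Corollary 10(b), with common constants, such that the following holds. Any active learner that uses $n$ labels and outputs $\hat u$ has $\sin(\hat u,w)\ge cn^{-1/(2\kappa-2)}$ with probability at least $1/4$ on some member of the family.

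## 4 Related Work and Discussion

The closest work is Mussmann and Liang (2018), which supplies the formulation of the algorithm, the update identity and the link to the zero-one loss. Guillory et al. (2009) had connected online active learning with truncated losses. Raj and Bach (2022), Liu and Li (2023) and Haimovich et al. (2024) analyze variants that take one gradient step per query. Their main rates rest on exact or approximate separability, or on convexity of the induced objective.

Mussmann and Dasgupta (2022) obtain $1/n$ rates for a variant of uncertainty sampling under a well-specified logistic model on the sphere. Cui and Lu (2026) study the asymptotics of iterated empirical risk minimization in a pool-based model. In sequential design, Ying and Wu (1997) prove consistency of maximum likelihood recursions for location models, using truncation to handle misspecification.

The condition in Corollary 10(b) is geometric Tsybakov noise. Zhang and Li (2021) attain the same exponent with a staged algorithm whose schedules use the noise parameters. They allow more general distributions and track the dimension. Wang and Singh (2016) adapt to Tsybakov noise by minimizing the empirical zero-one loss. What is new in the corollary is that plain uncertainty sampling with convex refits attains the exponent adaptively.

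Several of our tools have antecedents:

- For squared loss, $D_t$ is proportional to $b_t^\top V_t^{-1}b_t$, the potential of the second-order perceptron (Cesa-Bianchi et al., 2005). The determinant bound (5) below is standard in that literature.
- The norm of the weights sets the step size on a scale-invariant objective (Arora et al., 2019). Theorem 8(b) rests on this mechanism.
- Measuring progress by the mean of $w\cdot z$ over queried points follows Zhang et al. (2020) and Zhang and Li (2021).
- Theorem 7(a) uses a standard stochastic approximation argument in the style of Robbins and Siegmund (1971).

The results have limits. We treat only linear scores and a fixed seed size, and we do not track dependence on $d$. Theorem 7(a) allows an intercept, but Assumption 4 does not. Shrinking scales require many unlabeled points per label. Corollary 10(a) is conditional on convergence, and Corollary 10(b) controls the boundary but not which side is labeled positive. We do not know whether the exponent $1/5$ is sharp, or whether the last iterate converges at a shrinking scale.

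## 5 Appendix

Section 5.1 proves Lemma 5, and Section 5.2 proves Proposition 6. Section 5.3 proves Theorems 7 and 8, and Section 5.4 treats the fast rates.

### 5.1 The Law of a Query

Write $z=\zeta+su$ with $\zeta\perp u$. Choose $\rho\in(0,1]$ so that $q\ge q(0)/2$ on $[-\rho,\rho]$ and $p\ge p(0)/2$ on the ball of radius $2\rho$.

The function $q(\theta\cdot z/r)p(z)$ is at most $C$, and it vanishes outside $\{|s|\le h,\|\zeta\|\le1\}$. It is at least $c$ on the cylinder $T=\{|s|\le\rho h,\|\zeta\|\le\rho\}$. Thus $ch\le a(\theta)\le Ch$, and the density of $\nu$ is at most $C/h$ everywhere and at least $c/h$ on $T$.

**(a)** Integrate over the symmetric set $T$. For the last bound use
$$\int_T(-v\cdot z)_+=\tfrac12\int_T|v\cdot z|\ge\tfrac14\int_T(v\cdot z)^2.$$

**(b)** The range of $Q$ contains a unit vector $v\perp u$. The set $\{|s|\le h,\|\zeta\|\le1,|v\cdot\zeta|\le\epsilon\}$ has volume at most $Ch\epsilon$.

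**(c)** The case $h=1$ is trivial. Otherwise, replacing $q(s/h)p(\zeta+su)$ by $q(s/h)p(\zeta)$ changes it by at most $Ch^2$ in $L^1$. So $\nu$ is within total variation distance $Ch$ of a product law under which $\mathbb E\zeta=\mu(u)$ and $\mathbb Es=0$. Under both laws, $\|\zeta\|\le1$ and $|s|\le h$. Hence $\|\mathbb E_\nu\zeta-\mu(u)\|\le Ch$ and $|\mathbb E_\nu s|\le Ch^2$.

**(d)** The bounds on $f$ follow from those on $p$. Since $\mu$ is even, assume $u\cdot v\ge0$. There is a rotation $O$ with $Ou=v$ and $\|O-I\|=\|u-v\|\le\sqrt2\sin(u,v)$. Change variables by $O$ in the integrals over $v^\perp$. The claim follows because $p(z)$ and $zp(z)$ are Lipschitz and supported in the unit ball.

**(e)** For $\xi\perp u$,
$$Z(u+\xi)-Z(u)=\int_{u^\perp}\int_0^{-\xi\cdot\zeta}p(\zeta+su)\,ds\,d\zeta=-f(u)\mu(u)\cdot\xi+O(\|\xi\|^2).$$
If $\|e\|\le1/2$, then $Z(u+e)=Z(u+\xi)$ for $\xi=\Pi_ue/(1+u\cdot e)$, and $\|\xi-\Pi_ue\|\le2\|e\|^2$. For $\|e\|>1/2$ the bound follows from the boundedness of $Z$ and $f\mu$. ∎

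### 5.2 Stability

For any index set $J$, let $U_t=\lambda I+\sum_{i\in J,\,i\le t}z_iz_i^\top$. Then
$$\sum_{t\in J,\,t\le n}z_t^\top U_{t-1}^{-1}z_t\le(1+1/\lambda)\,d\log(1+n/\lambda).\tag{5}$$
Indeed, each summand $s$ is at most $1/\lambda$, so $s\le(1+1/\lambda)\log(1+s)$, and $1+s=\det U_t/\det U_{t-1}$.

#### 5.2.1 Curvature

The logistic loss has little curvature at large margins, and we have no prior bound on $\|\theta_t\|$. The next lemma shows that enough curvature survives.

**Lemma 12.** Suppose Assumption 4 holds, the loss is logistic, $\lambda$ is fixed, and $r_t\le\bar r$ for a constant $\bar r$. There are sets $I_t\subseteq\{1,\dots,t\}$ with $t-|I_t|\le CD_t$ such that $W_t=\lambda I+\sum_{i\in I_t}z_iz_i^\top$ satisfies
$$V_t\preceq W_t+CD_tI,\qquad\theta_t^\top W_t\theta_t\le CD_t,\qquad P_{t+1},H_{t+1}\succeq cW_t.\tag{6}$$
Put $\ell_t=z_t^\top W_{t-1}^{-1}z_t$. Then $G_t\le C\ell_t$. Moreover, there is a random integer $\tau\ge n_0+2$ with $\mathbb P(\tau>k)\le Ce^{-ck}$ such that, for $t>\tau$ and $\theta_{t-1}\ne0$,
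$$\ell_t\le C\left(\frac1t+\frac{D_{t-1}/t+r_t^2}{\|\theta_{t-1}\|^2}\right).\tag{7}$$

*Proof.* **A constant fraction of the margins are bounded.** Let
$$K(m)=\psi(0)-\psi(m)+m\psi'(m)=\int_0^ms\psi''(s)\,ds.$$
This function is even and increases from $0$ to $\log2$ on $[0,\infty)$. Since $\nabla L_t(\theta_t)=0$,
$$D_t=\sum_{i\le t}K(\theta_t\cdot z_i)+\frac\lambda2\|\theta_t\|^2.\tag{8}$$
We have $\|\Delta_t\|\le1/\lambda$, so $L_t(\theta_t)\ge L_{t-1}(\theta_{t-1})+c_0$ with $c_0=\psi(\bar r+1/\lambda)$. Hence $D_t\le t(\log2-c_0/2)$ for $t\ge2n_0$.

Choose $B>0$ with $K(B)=\log2-c_0/4$, and let $I_t=\{i\le t:|\theta_t\cdot z_i|\le B\}$. By (8), $t-|I_t|\le D_t/K(B)$. This gives the first part of (6), and it gives $|I_t|\ge\eta t$ for $t\ge2n_0$, with a constant $\eta\in(0,1)$.

The second part of (6) follows from (8), because $K(m)\ge cm^2$ on $[-B,B]$. The third holds because $\psi''\ge c$ on $[-B-1/\lambda,B+1/\lambda]$. Then (2) gives $G_t\le C\ell_t$.

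**At most one eigenvalue of $W_t$ is small.** By Lemma 5(b), choose $\epsilon$ so that $\nu(\|Qz\|\le2\epsilon)\le\eta/8$ for every query law $\nu$ and every rank-two projection $Q$. Take a finite $\epsilon$-net of these projections in operator norm. By Azuma's inequality, with probability at least $1-Ce^{-ct}$, each $Q$ in the net has $\|Qz_i\|\le2\epsilon$ for at most $\eta t/4$ queries $i\le t$. Let $\tau$ be the least integer at least $2+4n_0/\eta$ such that this holds for all $t\ge\tau$. A union bound gives the tail estimate.

For $t\ge\tau$ and any rank-two $Q$, at most $\eta t/4+n_0\le\eta t/2$ indices have $\|Qz_i\|\le\epsilon$. Therefore $\operatorname{tr}(QW_t)\ge\epsilon^2\eta t/2$. It follows that the second smallest eigenvalue of $W_t$ is at least $ct$.

**The query is nearly orthogonal to the weak direction.** Let $t>\tau$ and $R=\|\theta_{t-1}\|$. Let $v$ be a unit eigenvector for the smallest eigenvalue of $W_{t-1}$. By (6),
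$$ct\sin^2(u_{t-1},v)\le u_{t-1}^\top W_{t-1}u_{t-1}\le CD_{t-1}/R^2.$$
Also $|v\cdot z_t|\le\sin(u_{t-1},v)+r_t/R$ and $\ell_t\le(v\cdot z_t)^2/\lambda+C/t$. Together these give (7). ∎

#### 5.2.2 Proof of Proposition 6

**(a)** Let $\bar D_n=1+\max_{t\le n}D_t$. By Lemma 12 there is a constant $R_0\ge1$ such that
$$G_t\le\frac Ct+\frac{D_{t-1}}{7t}\qquad\text{whenever }t>\tau\text{ and }\|\theta_{t-1}\|>R_0.$$
Call such steps *large*, and call the other steps after $\tau$ *small*. During a small step all margins are at most $R_0+1/\lambda$ in absolute value, so $P_t\succeq cV_{t-1}$. By (2) and (5), the small steps up to time $n$ have total gain at most $C\log(2n)$.

We first obtain a crude bound. Since $|\psi(0)-\psi(m_t)|\le1/t$, (2) gives
$$D_n\le\big(D_\tau+C\log(2n)\big)\prod_{t=\tau+1}^n\Big(1+\frac1{7t}\Big)\le\big(D_\tau+C\log(2n)\big)n^{1/7}\qquad(n\ge\tau).$$
Since $D_t\le t\log2$ always, it follows that
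$$\bar D_n\le C\tau n^{1/6}\quad\text{for all }n\ge1.\tag{9}$$

Now fix $n$, and put $\bar D=\bar D_n$ and $k=\max(\tau,\lceil\bar D^3\rceil)$. Let $J$ be the set of large steps in $(k,n]$, and define $U_t$ from $J$ as in (5). For $i\in J$, (7) gives $\ell_i\le C\bar D/k$. For $i\le t\le n$, Cauchy–Schwarz, (6) and $W_t\succeq\lambda I$ then give
$$z_iz_i^\top\preceq\ell_iW_{i-1}\preceq\ell_iV_t\preceq\frac{C\bar D^2}k\,W_t.$$
At most $C\bar D$ indices lie outside $I_t$, so
$$U_t\preceq\big(1+C\bar D^3/k\big)W_t\preceq CW_t.$$
By (5), $\sum_{t\in J}\ell_t\le C\log(2n)$. Adding the small steps, (2) yields $\bar D\le\bar D_k+C\log(2n)$. This also holds trivially if $k\ge n$.

Finally, $\bar D_k\le C\tau\bar D^{1/2}$. This follows from $\bar D_\tau\le1+\tau$ if $k=\tau$, and from (9) otherwise. So $\bar D\le C\tau\bar D^{1/2}+C\log(2n)$, which gives $\bar D\le C(\tau^2+\log n)$.

**(b)** We may assume $n$ is large. For $n/8<t\le n$ we have $|\psi'(m_t)|\ge c$, so (2) gives $G_t\ge c\|z_t\|^2/n$. By Lemma 5(a), $\mathbb E_t\|z_t\|^2\ge c$. Azuma's inequality then gives $\sum_{n/8<t\le n/4}G_t\ge c$ with probability at least $1-e^{-cn}$.

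Meanwhile $\sum_{n/8<t\le n}|\psi(0)-\psi(m_t)|\le C/\log n$. Gaps and gains are nonnegative, so $D_t\ge c$ for $\lfloor n/4\rfloor\le t\le n$. Now apply (3). ∎

### 5.3 Convergence

#### 5.3.1 Proof of Theorem 7

We use the strong law for bounded martingale differences.

**(a)** Fix an integer $j$, and work on the event that $\|\theta_t\|\le j$ and $a(\theta_t)\ge1/j$ for all $t\ge n_0$. These events cover $\mathcal E$. Constants in this part may depend on $j$ and on the distribution.

Hyperplanes are null and the sphere is compact, so some $\epsilon>0$ satisfies $\mathbb P(|v\cdot z|\le\epsilon)\le1/(2j)$ for all unit $v$. The law of $z_t$ is at most $j$ times the law of $z$. Hence $\mathbb E_tz_tz_t^\top\succeq\epsilon^2I/2$, and the strong law gives $V_t\succeq\epsilon^2tI/4$ for large $t$.

All margins are bounded by $j$. So for large $t$, both $P_t$ and $H_t$ lie between $c_1tI$ and $CtI$, where $c_1>0$ is deterministic. In particular $\|\Delta_t\|\le C/t$.

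Write $\nabla_t=\nabla Z_r(\theta_{t-1})$. The map $\nabla Z_r$ is bounded and Lipschitz, and differentiating $Z_r$ shows that $\mathbb E_tg_t=\gamma\nabla_t/a(\theta_{t-1})$. Define
$$\xi_t=\mathbf 1[H_t\succeq c_1tI]\,H_t^{-1}(g_t-\mathbb E_tg_t),$$
with $\xi_t=0$ if the run has stalled. These are martingale differences of size $O(1/t)$, so $\sum\xi_t$ and $\sum\nabla_t\cdot\xi_t$ converge almost surely. By (1), for large $t$,
$$\Delta_t=-\frac{\gamma H_t^{-1}\nabla_t}{a(\theta_{t-1})}-\xi_t+O(t^{-2}),\tag{10}$$
$$Z_r(\theta_t)-Z_r(\theta_{t-1})=-\frac{\gamma\nabla_t^\top H_t^{-1}\nabla_t}{a(\theta_{t-1})}-\nabla_t\cdot\xi_t+O(t^{-2}).$$
Since $Z_r$ is bounded, the nonpositive drift terms are summable. Thus $Z_r(\theta_t)$ converges and $\sum\|\nabla_t\|^2/t<\infty$.

It follows that $\min_{t\le i\le2t}\|\nabla_i\|\to0$ and, by Cauchy–Schwarz, that $\sum_{i=t}^{2t}\|\nabla_i\|/i\to0$. Then (10) gives $\max_{t\le i\le2t}\|\theta_{i-1}-\theta_{t-1}\|\to0$. Lipschitz continuity now yields $\nabla_t\to0$. The last claim holds because a bounded sequence with vanishing steps has a connected set of limit points.

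**(b)** Let $R=\|\theta_{t-1}\|\ge r$, so that $h_t=r/R$. Lemma 5(a) and (c) give $\mathbb E_tm_t^2\ge cr^2$ and $|\mathbb E_tm_t|\le Cr^2/R$. On $[-r,r]$ we have $\psi(0)-\psi(m)\le m/2-cm^2$. For $t>\tau$, (7) and $D_{t-1}\le t$ give $G_t\le C/t+C/R^2$. So there are constants $R_0$ and $c_2>0$ such that, for all large $t$,
$$\|\theta_{t-1}\|>R_0\quad\Longrightarrow\quad\mathbb E_t[\psi(0)-\psi(m_t)]+G_t\le-c_2.$$
At all other steps this quantity is at most $C$.

Let $J_n$ count the steps $t\le n$ with $\|\theta_{t-1}\|\le R_0$. By (2) and the strong law,
$$0\le D_n\le CJ_n-c_2(n-J_n)+o(n).$$
Hence $J_n\ge cn$ for large $n$.

At each of these $J_n$ steps, Lemma 5(a) gives $\mathbb E_t(-v\cdot z_t)_+\ge c$ for every unit $v$. The strong law for these functions holds uniformly in $v$, because they are 1-Lipschitz in $v$ and the sphere is compact. Since $\psi(s)\ge(-s)_+$, for large $n$ we obtain
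$$n\log2\ge L_n(\theta_n)\ge\|\theta_n\|\sum_{i\le n}(-u_n\cdot z_i)_+\ge cn\|\theta_n\|.$$
So the iterates are bounded, and Lemma 5(a) gives $\inf_ta(\theta_t)>0$. ∎

#### 5.3.2 Descent on the Exact Loss

**Lemma 13.** In either setting of Theorem 8, let $n^{4/5}\le A\le n$. Let $\lfloor n/2\rfloor\le\sigma\le\omega\le n$ be stopping times such that, for $\sigma<t\le\omega$,
$$P_t,H_t\succeq cAI,\qquad c/\sqrt n\le\|\theta_{t-1}\|\le\bar R,$$
where $\bar R$ is deterministic. Then
$$\mathbb E\sum_{\sigma<t\le\omega}\|\nabla Z(u_{t-1})\|^2\le Cn^2\bar R\Big(\frac1A+\mathbb E\sum_{\sigma<t\le\omega}\|\Delta_t\|^2\Big).$$

*Proof.* Consider $t$ with $\sigma<t\le\omega$, an event known at time $t-1$. Put $u=u_{t-1}$ and $R=\|\theta_{t-1}\|$.

We have $\|\Delta_t\|\le C/A$, so the remainder term in (1) has norm at most $Cn/A^3\le C/(A\sqrt n)$. Also $g_t=\psi'(0)z_t+O(r_t)$ and $h_t\le C/\sqrt n$. Lemma 5(c) and (e) give
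$$\mathbb E_t\Delta_t=-\frac{|\psi'(0)|}{f(u)}H_t^{-1}\nabla Z(u)+O\Big(\frac1{A\sqrt n}\Big).$$
Apply Lemma 5(e) to $Z(\theta_t)=Z(u+\Delta_t/R)$. Using $H_t\preceq CnI$ and the bounds on $R$,
$$\mathbb E_tZ(\theta_t)\le Z(\theta_{t-1})-\frac c{n\bar R}\|\nabla Z(u)\|^2+\frac CA+Cn\,\mathbb E_t\|\Delta_t\|^2.$$
Sum over $t$, take expectations, and use $0\le Z\le1\le n/A$. ∎

#### 5.3.3 Proof of Theorem 8

The gradient of $Z$ is bounded on the sphere, so we may assume $n$ is large. Put $n_1=\lfloor n/4\rfloor$ and $n_2=\lfloor n/2\rfloor$.

**(a)** Call a time $t$ *good* if $\|\theta_t\|^2\ge c/n$ and $D_t\le C\log^2n$. Let $\mathcal G$ be the event that all times in $[n_1,n]$ are good. By Proposition 6, the constants can be chosen so that $\mathbb P(\mathcal G^c)\le C/n$.

Set $A=n^{4/5}$. Let $\sigma$ be the first $t\in[n_2,n]$ with $\lambda_{\min}(V_t)>A$, or $n$ if there is none.

*Before $\sigma$.* All sums in this step run over $n_1<t\le\sigma$, so they have at least $n/5$ terms. Write $\mu_t=\mu(u_{t-1})$ and
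$$M=\sum(z_tz_t^\top-\mathbb E_tz_tz_t^\top),\qquad M'=\sum(z_t-\mathbb E_tz_t).$$
These are stopped martingales, so $\mathbb E\|M\|_F^2\le n$ and $\mathbb E\|M'\|^2\le n$.

Work on $\mathcal G\cap\{\sigma>n_2\}$. There $\lambda_{\min}(V_{\sigma-1})\le A$, so some unit vector $v$ has $v^\top V_\sigma v\le A+1$. By Lemma 5(d) and (a),
$$\sum\|\mu_t-\mu(v)\|^2\le C\sum v^\top\Pi_{u_{t-1}}v\le Cv^\top\Big(\sum\mathbb E_tz_tz_t^\top\Big)v\le C(A+\|M\|_F).$$
At good times, (3) gives $\|b_t\|\le C\sqrt n\log n$. Also $h_t\le C/\sqrt n$ throughout the sum. By Lemma 5(c),
$$\Big\|\sum\mu_t\Big\|\le\|b_\sigma-b_{n_1}\|+\|M'\|+C\sum h_t\le C\sqrt n\log n+\|M'\|.$$
The mean of the $\mu_t$ minimizes the sum of squared deviations. Hence
$$\sum\|\mu_t\|^2\le\sum\|\mu_t-\mu(v)\|^2+\frac5n\Big\|\sum\mu_t\Big\|^2\le C\Big(A+\|M\|_F+\frac{\|M'\|^2}n\Big).$$
Since $\|\nabla Z(u_{t-1})\|\le C\|\mu_t\|$, and since the sum below is empty when $\sigma=n_2$,
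$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{n_2<t\le\sigma}\|\nabla Z(u_{t-1})\|^2\Big]\le CA.\tag{11}$$

*After $\sigma$.* Let $\omega$ be the first time in $[\sigma,n]$ that is not good, or $n$ if there is none. For $\sigma<t\le\omega$, the time $t-1$ is good and $V_{t-1}\succeq AI$. By (6), $W_{t-1}\succeq V_{t-1}/2$, and therefore
$$P_t,H_t\succeq cV_{t-1}\succeq cAI,\qquad\|\theta_{t-1}\|\le\frac{C\log n}{\sqrt A}.$$
Moreover,
$$\|\Delta_t\|^2\le\frac CA\,g_t^\top P_t^{-1}g_t\le\frac CA\,z_t^\top V_{t-1}^{-1}z_t.$$
By (5), these terms sum to at most $C(\log n)/A$. Lemma 13 now gives
$$\mathbb E\sum_{\sigma<t\le\omega}\|\nabla Z(u_{t-1})\|^2\le\frac{Cn^2\log^2n}{A^{3/2}}=Cn^{4/5}\log^2n.\tag{12}$$

On $\mathcal G$ we have $\omega=n$, and $\mathcal G^c$ contributes $O(1)$ to the expected sum over $(n_2,n]$. Add (11) and (12), and divide by $n-n_2$.

**(b)** Here $P_t,H_t\succeq nI$. So $\|\Delta_t\|$, $G_t$ and $|\psi(0)-\psi(m_t)|$ are all at most $C/n$. Strong convexity gives $D_{n_0}\le\|\nabla L_{n_0}(0)\|^2/(2n)\le C$. By (2) and (3), $D_t\le C$ and $\|\theta_t\|\le C/\sqrt n$ for $n_0\le t\le n$.

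Apply Lemma 13 with $A=n$, $\bar R=C/\sqrt n$ and $\sigma=n_2$. Take $\omega$ to be the first time in $[n_2,n]$ with $\|\theta_t\|^2<c/n$, or $n$ if there is none. The resulting bound is $C\sqrt n$. By Proposition 6(b), $\omega=n$ except with probability $Ce^{-cn}$. Divide by $n-n_2$. ∎

### 5.4 Fast Rates

#### 5.4.1 Proof of Theorem 9

Sums run over $n_0<t\le n$. The seed changes the average in the theorem by at most $n_0/n$. Put
$$\delta_t=\sin(u_{t-1},w),\qquad X_n=\log n+\sum(\delta_t^2+h_t^2).$$
By Proposition 6 and the Borel–Cantelli lemma, almost surely $D_n\le C\log n$ and $\|\theta_n\|^2\ge c/n$ for all large $n$. Hence $h_t^2\le C/t$ for large $t$, and $\sum h_t^2\le C\log n$ for large $n$.

Since $|w\cdot z_t|\le\delta_t+h_t$, we have $w^\top V_nw\le CX_n$. By (3) and Cauchy–Schwarz,
$$|w\cdot b_n|\le C\sqrt{X_n\log n}.$$

The martingale $M_n=\sum w\cdot(z_t-\mathbb E_tz_t)$ has increments bounded by $2$ and predictable quadratic variation $\langle M\rangle_n\le2X_n\le6n$. Freedman's (1975) inequality states that
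$$\mathbb P(|M_n|\ge s,\ \langle M\rangle_n\le k)\le2\exp\Big(-\frac{s^2}{2k+4s}\Big).$$
Take $s=20\sqrt{k\log n}$ and a union bound over integers $k\in[\log n,7n]$. The total probability is $O(n^{-3})$. So almost surely $|M_n|\le C\sqrt{X_n\log n}$ for large $n$.

By Lemma 5(d) and (e), $w\cdot\mu(u_{t-1})\ge c\delta_t^\kappa$ whenever (4) holds, and $w\cdot\mu\ge-1$ always. Lemma 5(c) and Cauchy–Schwarz then give
$$c\sum\delta_t^\kappa-CN_n\le|w\cdot b_n|+n_0+|M_n|+C\sum(h_t\delta_t+h_t^2)\le C\sqrt{X_n\log n}.$$

Let $Y=\frac1n\sum\delta_t^\kappa$ and $\varepsilon=(\log n)/n$. Hölder's inequality gives $X_n/n\le C\varepsilon+Y^{2/\kappa}$. Therefore
$$Y\le C\Big(\frac{N_n}n+\varepsilon+\varepsilon^{1/2}Y^{1/\kappa}\Big)\le C\frac{N_n}n+C\varepsilon^{\frac\kappa{2\kappa-2}}+\frac Y2.$$
The last step uses Young's inequality and $\kappa/(2\kappa-2)\le1$. This proves the bound. Each use of "for large $n$" came from a tail estimate depending only on the constants, which gives the uniformity. ∎

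#### 5.4.2 Proof of Proposition 11

Fix a Lipschitz density for $x$ that is supported in the unit ball and positive at $0$. Take unit vectors $w_0,w_1$ with $\|w_0-w_1\|=\epsilon\le1$. Let
$$\varphi(s)=\tfrac12\operatorname{sgn}(s)|s|^{\kappa-1},\qquad\chi(x)=\min\big(1,(3-|w_1\cdot x|/\epsilon)_+\big).$$
Consider the two conditional means of the label
$$\pi_0(x)=\varphi(w_0\cdot x),\qquad\pi_1(x)=\chi(x)\varphi(w_1\cdot x)+(1-\chi(x))\varphi(w_0\cdot x).$$

Where $\chi<1$, the number $w_0\cdot x$ has the sign of $w_1\cdot x$ and at least half its magnitude. So each $\pi_j$ satisfies the noise condition for $w_j$ with $\beta=2^{-\kappa}$.

Where $\chi>0$, both values of $\varphi$ are $O(\epsilon^{\kappa-1})$. Hence $\sup|\pi_0-\pi_1|\le C\epsilon^{\kappa-1}$. Since $\kappa\ge2$, both means are Lipschitz uniformly in $\epsilon$, so Assumption 4 holds with common constants.

The unlabeled data have the same law in both problems, and $|\pi_j|\le1/2$. By the chain rule, the learner's two transcript laws have KL divergence at most $Cn\epsilon^{2\kappa-2}$. For $\epsilon=cn^{-1/(2\kappa-2)}$, Pinsker's inequality bounds their total variation distance by $1/2$.

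Since $\sin(w_0,w_1)\ge\epsilon/2$ and $\sin$ is a metric on lines, the events $\{\sin(\hat u,w_j)<\epsilon/4\}$ for $j=0,1$ are disjoint. One of them therefore fails with probability at least $1/4$ under its own problem. ∎
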